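\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ALG}{\textsc{Bma}\xspace}
\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\DET}{\textsc{Det}\xspace}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\lmax}{\ell_{\max}}

\title{Online Dynamic B-Matching: A Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Bienkowski,
Fuchssteiner, Marcinkowski and Schmid on online dynamic $b$-matching: their
deterministic algorithm \ALG is $O((1+\lmax/\alpha)\cdot b)$-competitive, where
$\lmax$ is the largest cost of routing a request and $\alpha$ is the cost of
adding or removing an edge. The proof tracks one quantity, the sum of the
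normalized counters of \ALG outside the optimal matching. It needs no phases, no
per-node accounting and no reduction to paging. It also gives a better bound: if
the online and the optimal solution both start from the empty matching, the
ratio is at most $(2b+1)(2+\lmax/\alpha)$, with no additive term. A standard
adversary shows that, in the worst case over networks, no deterministic
algorithm beats this ratio by more than a factor of $12$.
\end{abstract}

\noindent\textbf{Keywords:} online algorithms, competitive analysis,
$b$-matching, caching, reconfigurable networks

\section{Introduction}

\subsection{Motivation: Reconfigurable Datacenters}

Optical switches let a datacenter set up direct links between racks that
currently exchange much traffic. A rack supports only a few such links and
changing them is expensive, so one has to decide online which links are worth
having. Bienkowski, Fuchssteiner, Marcinkowski and Schmid~\cite{bma} formalized
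this task as online dynamic $b$-matching, and proved that a counter-based
algorithm, \ALG, is competitive. The algorithm takes a few lines to state. Our
aim is an analysis of similar length.

\subsection{Problem in a Nutshell}

We use the model of~\cite{bma}.

\smallskip\noindent\textbf{Input.}
Let $V$ be the node set of a fixed connected network, and let $V^2$ be the set
of unordered pairs of distinct nodes. The two nodes of a pair $e$ are at
distance $\ell_e>0$, and $\lmax=\max_e\ell_e$. An integer $b\ge1$ and a real
$\alpha>0$ are given. The input is a sequence $\sigma$ of requests, each a pair
from $V^2$.

\smallskip\noindent\textbf{Output and Objective.}
For a node $w$, let $E_w$ be the set of pairs containing $w$. An algorithm
maintains a \emph{$b$-matching}, that is, a set $M\subseteq V^2$ with
$|M\cap E_w|\le b$ for all $w$, and tries to minimize its total cost. Unless we
say otherwise, $M$ is initially empty.

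\smallskip\noindent\textbf{Costs.}
A request $\tau$ is free if $\tau\in M$ and has routing cost $\ell_\tau$
otherwise. After serving it, the algorithm may change $M$, paying $\alpha$ for
each insertion and each removal of an edge.

\smallskip\noindent\textbf{Online algorithms.}
An online algorithm sees the requests one at a time. It is
\emph{$\rho$-competitive} if on every $\sigma$ it pays at most
$\rho\cdot\cost(\OPT,\sigma)+\beta$, where \OPT is an optimal offline solution
and $\beta$ does not depend on $\sigma$.

\subsection{Our Contributions}

The main theorem of~\cite{bma} says that \ALG is
$O((1+\lmax/\alpha)\cdot b)$-competitive. The inequality derived there is
\begin{equation}\label{eq:old}
  \cost(\ALG,\sigma)\le 12(b+1)(1+\lmax/\alpha)\cdot\cost(\OPT,\sigma)
  +4|V^2|(\alpha+\lmax).
\end{equation}
\begin{itemize}
\item We reprove this theorem for the same algorithm and all values of the
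parameters, by a short argument that relies on no outside result. When \ALG and
\OPT both start from the empty matching, we obtain the ratio
$(2b+1)(2+\lmax/\alpha)$ with $\beta=0$. If \OPT may choose its initial matching
for free, our bound still implies~\eqref{eq:old} (Theorem~\ref{thm:upper}).
\item As a complement, we note that the classic paging adversary forces every
deterministic algorithm to have ratio at least $(b/4)(2+\lmax/\alpha)$ on a
uniform network with $b+2$ nodes (Theorem~\ref{thm:lower}). Thus neither the
factor $b$ nor the term $\lmax/\alpha$ can be avoided in general.
\end{itemize}

\subsection{Challenges, Technical Novelty, Scope}

\ALG keeps a counter for each pair, and either node of the pair may reset it.
This is awkward for an analysis that proceeds node by node, since the neighbors
of a node keep erasing its counters. The proof in~\cite{bma} therefore assigns
sets of requests to resets, splits some of these sets between two nodes, and
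distributes the cost of \OPT among the nodes. It then bounds \OPT between
consecutive resets at one node, by sorting the incident pairs by cost and
considering how many of them \OPT inserts.

A later and simpler route to the same asymptotic ratio is due to Bienkowski,
Fuchssteiner and Schmid~\cite{random}. They reduce the problem to uniform costs,
reduce the uniform problem to one paging instance per node, and invoke a
competitive paging algorithm. Each reduction needs a simulation of the offline
solution, and the resulting algorithm is not \ALG.

We avoid all these steps by comparing a reset with the matching that \OPT holds
\emph{at that instant}. The reset erases at most $2b$ counters inside this
matching and at least one full counter outside it. Counter value appears outside
this matching only when \OPT pays. It is then irrelevant which node caused a
reset, or when that node caused its previous one.

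The algorithm, and the bound on its cost in Lemma~\ref{lem:alg}, are essentially
as in~\cite{bma}. What changes is the comparison with \OPT. It is in the spirit
of Young's analysis of file caching~\cite{young}, whose potential function
treats online credits differently inside and outside the optimal cache. We
consider deterministic algorithms only.

\subsection{Organization}

Section~\ref{sec:algo} recalls \ALG and contains the entire proof of the upper
bound. Section~\ref{sec:lower} gives the lower bound,
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Algorithm BMA}\label{sec:algo}

\ALG follows a rent-or-buy rule: it inserts a pair once the routing costs of
this pair have covered an insertion and a removal. When too many pairs at one
node have earned a place, it resets all counters at that node instead.

\subsection{Algorithm Definition}

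Each pair $e$ has a counter $h_e$ and a threshold
$T_e=2\lceil\alpha/\ell_e\rceil$, which satisfies
\begin{equation}\label{eq:T}
  2\alpha\le T_e\,\ell_e\le 2\alpha+2\lmax .
\end{equation}
The pair is \emph{saturated} if $h_e=T_e$. Algorithm~\ref{alg:bma} states \ALG.%
\footnote{In~\cite{bma}, the endpoints of $\tau$ are tested one after the other,
each for having at least $b$ saturated pairs other than $\tau$. A reset at one
endpoint does not affect the test at the other, because $\tau$ is their only
common pair. Hence the two formulations behave identically.}

\begin{algorithm}[ht]
\caption{\ALG~\cite{bma}. Initially $M=\emptyset$ and all counters are zero.}
\label{alg:bma}
\begin{algorithmic}[1]
\If{the requested pair $\tau$ is not in $M$}
  \State $h_\tau\gets h_\tau+1$ \label{line:inc}
  \If{$h_\tau=T_\tau$}
    \State $W\gets\{w\in\tau: E_w \text{ contains at least $b+1$ saturated pairs}\}$
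    \If{$W\neq\emptyset$}
      \State $h_e\gets0$ for all $e\in\bigcup_{w\in W}E_w$ \label{line:reset}
    \Else
      \For{each $w\in\tau$ with $|M\cap E_w|=b$}
        \State remove from $M$ any unsaturated edge of $M\cap E_w$ \label{line:evict}
      \EndFor
      \State $M\gets M\cup\{\tau\}$
    \EndIf
  \EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Maintaining Invariants}

\begin{lemma}\label{lem:valid}
\ALG is well defined, $M$ is always a $b$-matching, and $h_e\le T_e$ holds at
all times.
\end{lemma}

\begin{proof}
In Line~\ref{line:evict} we have $W=\emptyset$, so $E_w$ contains at most $b$
saturated pairs. One of them is $\tau\notin M$, so one of the $b$ edges of
$M\cap E_w$ is unsaturated. After the removals, both endpoints have room for
$\tau$.

A pair that becomes saturated is at once reset or inserted, and saturated edges
are never removed. Hence, between requests, all saturated pairs are in $M$,
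where their counters do not grow.
\end{proof}

\subsection{Desaturation Events}

An execution of Line~\ref{line:reset} is a \emph{desaturation event}. We count
it as one event even if $|W|=2$.

For the analysis, let each increment of $h_e$ put a token of weight $1/T_e$ on
$e$, and let a reset of $h_e$ discard the tokens on $e$. The pair $e$ thus
carries weight $h_e/T_e$. This is at most $1$ by Lemma~\ref{lem:valid}, and
equal to $1$ if $e$ is saturated.

\begin{lemma}\label{lem:event}
Let $M^*$ be any $b$-matching. A desaturation event that discards weight
$\delta$ from the pairs outside $M^*$ discards weight at most $(2b+1)\,\delta$
in total.
\end{lemma}

\begin{proof}
A node of $W$ has at least $b+1$ saturated pairs, and at most $b$ of them are in
$M^*$. So $\delta\ge1$. At most $2b$ edges of $M^*$ meet $W$, so the total is at
most $\delta+2b\le(2b+1)\,\delta$.
\end{proof}

\subsection{Competitive Ratio of BMA}

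Fix an input $\sigma$, and let $X$ be the total weight of all tokens created on
it. We compare $X$ first with the cost of \ALG and then with the cost of \OPT.

\begin{lemma}\label{lem:alg}
$\cost(\ALG,\sigma)\le(4\alpha+2\lmax)\cdot X$.
\end{lemma}

\begin{proof}
Whenever \ALG pays $\ell_e$ for routing, it creates weight $1/T_e$. So
by~\eqref{eq:T} its routing cost is at most $(2\alpha+2\lmax)X$. Each insertion
of $e$ ends a separate climb of $h_e$ from $0$ to $T_e$, which creates weight
$1$. Hence there are at most $X$ insertions, and therefore at most $X$ removals.
Together they cost at most $2\alpha X$.
\end{proof}

\begin{lemma}\label{lem:opt}
Suppose that \OPT, starting from any $b$-matching, pays $R$ for routing,
performs $r$ removals, and ends with $m$ edges. Let $U=R/(2\alpha)+r$. Then
$X\le(2b+1)\,U+m$.
\end{lemma}

\begin{proof}
On each request, let \ALG act before \OPT reconfigures. Let $M^*$ be the current
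matching of \OPT, and let
\[
  \Phi=\sum_{e\notin M^*}h_e/T_e
\]
be the weight lying outside it. Initially $\Phi=0$, and it can increase in only
two ways.
\begin{itemize}
\item A token is put on the requested pair $\tau\notin M^*$. Then \OPT pays
$\ell_\tau$ for routing, and $\Phi$ grows by $1/T_\tau\le\ell_\tau/(2\alpha)$,
by~\eqref{eq:T}.
\item \OPT removes an edge. Then $\Phi$ grows by at most $1$.
\end{itemize}
The increases sum to at most $U$. Hence $D+\Phi_{\mathrm{end}}\le U$, where $D$
is the total decrease of $\Phi$ in desaturation events and $\Phi_{\mathrm{end}}$
is the final value of $\Phi$.

By Lemma~\ref{lem:event}, the discarded tokens weigh at most $(2b+1)D$. The
tokens left at the end weigh at most $\Phi_{\mathrm{end}}+m$. Thus
$X\le(2b+1)D+\Phi_{\mathrm{end}}+m\le(2b+1)\,U+m$.
\end{proof}

\begin{theorem}\label{thm:upper}
\ALG is $O((1+\lmax/\alpha)\cdot b)$-competitive. More precisely, if \OPT starts
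from the empty matching, as \ALG does, then for every input $\sigma$,
\[
  \cost(\ALG,\sigma)\le(2b+1)(2+\lmax/\alpha)\cdot\cost(\OPT,\sigma).
\]
If \OPT starts from an arbitrary $b$-matching, then
\[
  \cost(\ALG,\sigma)\le 2(2b+1)(2+\lmax/\alpha)\cdot\cost(\OPT,\sigma)
  +|V^2|(4\alpha+2\lmax).
\]
\end{theorem}

\begin{proof}
In the first case \OPT performs $r+m$ insertions, so
$\cost(\OPT,\sigma)=R+2\alpha r+\alpha m=2\alpha(U+m/2)$. As $2b+1\ge2$,
Lemma~\ref{lem:opt} gives $X\le(2b+1)\cdot\cost(\OPT,\sigma)/(2\alpha)$.

In the second case $\cost(\OPT,\sigma)\ge R+\alpha r\ge\alpha U$ and
$m\le|V^2|$, so $X\le(2b+1)\cdot\cost(\OPT,\sigma)/\alpha+|V^2|$.

In both cases, substituting into Lemma~\ref{lem:alg} gives the claim.
\end{proof}

Each of the two bounds implies~\eqref{eq:old}.

\section{Lower Bound}\label{sec:lower}

A lower bound of $b$ is given in~\cite{bma}. The adversary of Sleator and
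Tarjan~\cite{st}, which always requests an item missing from the cache, also
captures the dependence on $\lmax/\alpha$.

\begin{theorem}\label{thm:lower}
Fix $b$, $\alpha$ and $\ell>0$, and take $b+2$ nodes at pairwise distance
$\ell$. On this network, every deterministic online algorithm \DET has
competitive ratio at least
$\max\{b+1,\;b\ell/(2\alpha)\}\ge(b/4)(2+\ell/\alpha)$.
\end{theorem}

\begin{proof}
Fix a node $w$. Since $|E_w|=b+1$, the adversary can always request a pair of
$E_w$ that is missing from the matching of \DET. Then $k$ requests cost \DET at
least $k\ell$.

Consider two offline solutions, each holding all pairs of $E_w$ but one. The
first always omits the least requested pair, and pays at most
$k\ell/(b+1)+O(1)$. The second cuts the input into blocks of $b$ requests, and
in each block omits a pair that is not requested there. It makes at most one
swap per block, and pays at most $2\alpha k/b+O(1)$. The $O(1)$ terms cover the
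first request, the setup and the rounding, and do not depend on $k$. Letting
$k\to\infty$ gives the two bounds. Their maximum is at least their average,
which exceeds $(b/4)(2+\ell/\alpha)$.
\end{proof}

The first ratio in Theorem~\ref{thm:upper} is thus within a factor
$4(2b+1)/b\le12$ of the lower bound.

\section{Related Work}\label{sec:related}

The problem, the algorithm and the theorem reproved here come from~\cite{bma},
which also contains simulations on datacenter traces. The closest later work
is~\cite{random}, stated for a variant in which a request served by a matching
edge costs $1$. Its reductions apply to any paging algorithm. They therefore
also give a randomized algorithm with logarithmic dependence on $b$, which our
argument does not.

If requested pairs must be inserted into the matching, one obtains the
\emph{connection caching} problem of Cohen, Kaplan and Zwick~\cite{ckz}, who
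derived algorithms for it from paging algorithms. Albers~\cite{albers} studied
nonuniform connection costs, and Koufogiannakis and Young~\cite{ky} treated
connection caching as a case of online covering. Sadeh and Kaplan~\cite{sk}
considered the harder setting in which the edges must be kept partitioned into
matchings. Caching in which an item may be served without being fetched was
studied by Epstein et al.~\cite{eiln}.

The ingredients of our proof have a long history. Rent-or-buy counters go back
to snoopy caching~\cite{kmrs}, and are combined with flushing in online tree
caching~\cite{tree}. That $b+1$ items cannot all be in the optimal cache is the
basic observation of competitive paging~\cite{st}. Potentials that measure
online credit against the optimal cache appear in~\cite{young}. Our contribution
is to apply these ideas to the counters of \ALG over the whole network at once,
so that the dependencies between nodes need no separate treatment.

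\section{Conclusion}\label{sec:conclusion}

The competitiveness of \ALG follows from two facts: counter weight appears
outside the optimal matching only at the expense of \OPT, and every reset takes
at least a $1/(2b+1)$ share of the discarded weight from there. The resulting
ratio is optimal up to a constant factor among deterministic algorithms, in the
worst case over networks. We have not determined the exact constant, either for
\ALG or for the best deterministic algorithm.

\end{document}
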